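# Optimality of Periodic Coupling in a Network of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus and diffusion in an undirected Network of Networks whose connecting links are costly, so that only a limited number of communication rounds is available. The rounds may follow any schedule that does not depend on the state. For positive semidefinite update matrices, we prove that evenly spaced rounds minimize network coherence, the long-run variance of the deviation from consensus under white noise. The subgraphs and the connecting edges are arbitrary. The result holds for every budget in continuous time, and for a budget of one round per $m$ steps in discrete time. Among schedules whose rounds use all connecting edges, even spacing also maximizes the convergence rate in two cases: a single connecting edge, and identical subgraphs connected through the same node. Some restriction is needed for the rate. We construct an eight-node network in which bursts of communication beat even spacing by an unbounded factor.

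## I. Introduction

Many networked systems consist of clusters with cheap internal communication, joined by links that are expensive to use. Yi, Das, Patterson, Bamieh, and Zhang [1] model such a system as a Network of Networks (NoN) whose connecting links are switched on with a small probability $p$ in each step. They expand the convergence rate in $p$ and relate it to the sizes of the subgraphs and the information centrality of the connecting nodes.

Random switching is only one way to spend a communication budget. This paper asks how the budget should be spent. The question is difficult because a round of communication removes only part of the disagreement and does not commute with the local dynamics. Its benefit therefore depends on the timing of all other rounds. We compare all open-loop schedules, deterministic or random, and we use no small parameter. Assuming that the update matrices are positive semidefinite, we obtain three results.

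1. **Coherence.** In every undirected NoN, the periodic schedule minimizes coherence. This holds for each budget $1/m$, $m\in\mathbb N$, in discrete time (Theorem IV.4) and for every budget in continuous time (Theorem IV.5). Competing schedules may use a different subset of the connecting edges in each round. In discrete time, the random schedule of [1] is within a factor of two of the optimum, and this factor is sharp.
2. **Convergence rate.** Suppose there is one connecting edge, or the subgraphs are identical and connected through the same node. For the same budgets, the periodic schedule is the fastest of all schedules that switch the connecting edges together (Theorem V.2).
3. **A separation.** With five connecting edges, a schedule with budget $1/m$ can converge at a rate bounded away from zero, while the periodic schedule has rate $O(1/m)$ (Theorem VI.1).

The first result follows from a theorem on scheduling two self-adjoint operators, which also applies to reversible Markov chains. The second follows from a spectral radius inequality that holds in every dimension.

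*Related work.* Coherence is a standard measure of robustness for consensus [2], and Mackin and Patterson [3] optimize it over static interconnections of subgraphs. Mean-square convergence with random links is analyzed in [4], [1]. For time-varying networks, Masuda, Klemm, and Eguíluz [5] compare switching with the aggregated network. Masuda [6] optimizes the order of links numerically, and Talebi [7] studies the effect of the period at which a second layer is activated.

Even spacing is known to be optimal in other settings. Examples are remote estimation [8] and search with restart [9], where each event resets the system and the cost separates over the gaps. Regular sequences are also optimal for an exponential server [10] and for scalar Kalman filtering [11]. In our problem there is no reset, and the state has arbitrary dimension.

The closest precedent for the coherence result comes from Markov chain Monte Carlo. Andrieu [12], extending a result on Gibbs samplers [13], shows that alternating two reversible kernels gives no larger asymptotic variance than choosing between them with a fair coin. Theorem IV.3 compares against all schedules and treats every frequency $1/m$. Its proof uses a storage function in the sense of Willems [14]. To our knowledge, the three results above are new.

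*Outline.* Section II gives the model, and Section III collects background. Section IV analyzes coherence, and Section V analyzes the convergence rate. Section VI presents the separating example, and Section VII concludes.

## II. System Model

### A. Consensus Dynamics in a Network of Networks

The NoN has $N\ge2$ nodes, partitioned into $D$ connected, undirected, weighted subgraphs of sizes $N_1,\dots,N_D$. Undirected weighted connecting edges join the subgraphs into a connected graph. Unlike [1], we allow any number of connecting nodes in a subgraph.

Let $L_{sub}$ and $L_{con}$ be the Laplacians of the local and the connecting edges, and let $\beta>0$ be the gain. Define
$$A=I-L_{sub},\qquad B=\beta L_{con},\qquad C=A-B .$$
Let $P$ be the orthogonal projection onto $\mathcal X=\mathbf 1^\perp$. Norms and spectral radii $\rho(\cdot)$ of network matrices are taken on $\mathcal X$.

**Assumption II.1.** In discrete time, $C\succeq0$.

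This holds, for example, if the weights at each node sum to at most $1/2$, with connecting weights multiplied by $\beta$. It gives $0\preceq C\preceq A\preceq I$, and connectivity gives $\|C\|<1$.

The dynamics are
$$x(\ell+1)=W(\ell)x(\ell)+\xi(\ell),\qquad W(\ell)=A-B(\ell),$$
where $\xi$ is zero-mean white noise with identity covariance.

**Definition II.2.** A *schedule* is a sequence $B(\ell)$, each term obtained from $B$ by lowering some edge weights, possibly to zero. It may be random, but it is independent of the noise and the initial state. A *round* is a step with $B(\ell)\ne0$, and $n(T)$ is the number of rounds before time $T$. The schedule has *budget* $p$ if
$$\limsup_{T\to\infty}\mathbf E\,n(T)/T\le p.$$
It is *synchronous* if $B(\ell)\in\{0,B\}$ for all $\ell$.

Note that $0\preceq B(\ell)\preceq B$. The *periodic schedule* $\pi_m$ uses $B$ in every $m$th step and $0$ otherwise. The *Bernoulli schedule* of [1] uses $B$ independently with probability $p$ in each step.

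### B. Performance Measures

Let $\Phi(\ell,k)=W(\ell-1)\cdots W(k)$, acting on $\mathcal X$. For $0<\omega\le1$ define
$$H_\omega=\liminf_{T\to\infty}\frac1T\sum_{\ell<T}\ \sum_{k<\ell}\omega^k\,\mathbf E\|\Phi(\ell,\ell-k)\|_F^2 .$$
When $\omega=1$ and $x(0)=0$, the inner sum equals $\mathbf E\|Px(\ell)\|^2$. Thus $H=H_1$ is the *network coherence*, and smaller values are better. For $\omega<1$, $H_\omega$ measures the noise-free transient. It is the discounted squared deviation from consensus for a white initial state, averaged over the starting time.

For a deterministic schedule, the *convergence factor* and the *convergence rate* are
$$r=\liminf_{T\to\infty}\|\Phi(T,0)\|^{1/T},\qquad \gamma=-\log r .$$
The periodic schedule has $r(\pi_m)=\rho(A^{m-1}C)^{1/m}$.

### C. Diffusion Dynamics

In continuous time, the state obeys $dx=-L_{sub}x\,dt+dw$ between rounds, where $w$ is a standard Brownian motion. At the $i$th round, $x$ jumps to $(I-B_i)x$, where $B_i$ is obtained from $B$ by lowering weights. Rounds occur at arbitrary real times, finitely many in each bounded interval. In place of Assumption II.1 we assume $B\preceq I$.

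Budgets, synchronous schedules, and $r$ are defined as before, and
$$H=\liminf_{T\to\infty}\frac1T\int_0^T\mathbf E\|Px(t)\|^2dt,\qquad x(0)=0.$$
The periodic schedule with budget $p$ uses $B$ at the multiples of $1/p$. By connectivity, $\|e^{-L_{sub}/p}(I-B)\|<1$.

## III. Background on Symmetric and Positive Matrices

We use three standard facts [15], [16].

**(F1)** For symmetric $W$, the map $X\mapsto WXW$ on symmetric matrices is self-adjoint for the trace inner product. If $0\preceq W\preceq W'$, the two maps are positive semidefinite and are ordered in the same way.

**(F2)** For $0\preceq M\preceq I$, let
$$\Gamma(M)=(I-M)(I+M)^{-1}=2(I+M)^{-1}-I.$$
Then $0\preceq\Gamma(M)\preceq I-M$, and $\Gamma$ reverses the semidefinite order.

**(F3)** Let $L$ be symmetric with simple eigenvalues, and let $u$ be a unit vector that is orthogonal to no eigenvector. There is an orthonormal basis, starting with $u$, in which $L$ is tridiagonal with negative entries next to the diagonal. In this Lanczos basis, $e^{-tL}$ has positive entries for every $t>0$.

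We also use the Perron–Frobenius theorem. A matrix with positive entries has a positive eigenvector for its spectral radius, and the spectral radius is monotone in the entries.

## IV. Analysis of Coherence

### A. A Dissipation Inequality

In this subsection and the next, $X,V,S,q$ are vectors in a finite-dimensional Euclidean space. In the application, $X$ will be a covariance matrix.

A *block* consists of a self-adjoint operator $M$ with $\|M\|\le1$, a vector $q$, and a number $c$. It maps $X$ to $X^+=MX+q$ at cost $\langle q,X\rangle+c$. The same vector $q$ appears in the update and in the cost.

For a given center $S$, the *value* of the block is
$$\varphi=\inf_X\Big\{\langle q,X\rangle+c+\tfrac12\|X-S\|^2-\tfrac12\|X^+-S\|^2\Big\}. \tag{1}$$

**Lemma IV.1.** *For every block and every $X$,*
$$\text{cost}\ \ge\ \varphi+\tfrac12\|X^+-S\|^2-\tfrac12\|X-S\|^2, \tag{2}$$
*with equality whenever $X+X^+=S$.*

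*Proof.* The inequality restates (1). The function in braces has Hessian $I-M^2\succeq0$, so it is convex. Since $q=X^+-MX$, its gradient is
$$q+(X-S)-M(X^+-S)=(I-M)(X+X^+-S).$$
The gradient vanishes when $X+X^+=S$. ∎

Fix $V$ and consider $g\ge0$ consecutive steps of $X\mapsto MX+V$, charging $\langle V,X\rangle$ before each step. Because $M$ is self-adjoint, these steps form a block with operator $M^g$ and $q=\sum_{k<g}M^kV$. Denote its value by $\varphi_g(M)$. Clearly $\varphi_0(M)=0$.

**Lemma IV.2.** *If $0\preceq M\preceq I$, then $\varphi_g(M)$ is a convex function of $g$. Moreover,*
$$\varphi_1(M)=\tfrac12\|V\|^2+\langle S-V,V\rangle-\tfrac12\langle S-V,\Gamma(M)(S-V)\rangle, \tag{3}$$
*and hence $\varphi_1$ is nondecreasing in $M$.*

*Proof.* In an eigenbasis of $M$, (1) is a sum of scalar problems. Consider an eigenvalue $a$, and let $x,v,s$ be the corresponding coordinates. The infimum is attained where $x+x^+=s$. At that point the two quadratic terms in (1) sum to $\frac12s(x^+-x)$.

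Suppose $a<1$. Put $\bar x=v/(1-a)$ and $t_g=(1-a^g)/(1+a^g)$, with $t_0=0$. Then $x^+-\bar x=a^g(x-\bar x)$, and the cost is
$$gv\bar x+(1-a^g)\,\bar x\,(x-\bar x).$$
At the minimizer, $x-\bar x=(s-2\bar x)/(1+a^g)$ and $x^+-x=-t_g(s-2\bar x)$. The coordinate therefore contributes
$$g\,v\bar x-\tfrac12\,t_g\,(s-2\bar x)^2. \tag{4}$$
For $a>0$ we have $t_g=\tanh(g|\log a|/2)$. For $a=0$ we have $t_g=1$ for all $g\ge1$. In both cases $t_g$ is concave in $g$, so (4) is convex.

If $a=1$, the same calculation gives $g(vs-v^2/2)$, which is linear in $g$.

Setting $g=1$ and expanding in $s-v$ gives (3). Monotonicity follows from (F2). ∎

### B. Scheduling Two Operators

**Theorem IV.3.** *Let $\mathcal A,\mathcal C$ be self-adjoint, with $0\preceq\mathcal A\preceq I$, $\|\mathcal C\|\le1$, and $\rho(\mathcal A^{m-1}\mathcal C)<1$. Consider*
$$X(\ell+1)=M(\ell)X(\ell)+V,\qquad X(0)=0.$$
*Let $R$ be the long-run average of $\langle V,X(\ell)\rangle$ when $M(\ell)=\mathcal C$ in every $m$th step and $M(\ell)=\mathcal A$ otherwise.*

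*There are constants $\Delta$ and $c_0$ with the following property. For every $T$, and every sequence $M(0),\dots,M(T-1)$ with $n$ terms equal to $\mathcal C$ and the rest equal to $\mathcal A$,*
$$\sum_{\ell<T}\langle V,X(\ell)\rangle\ \ge\ RT+(\Delta-R)(T-mn)-c_0. \tag{5}$$
*If also $0\preceq\mathcal C\preceq\mathcal A$, then $\Delta\ge R$, and (5) still holds when the $n$ terms are replaced by any self-adjoint operators between $\mathcal C$ and $I$.*

*Proof.* The periodic system converges to a unique periodic orbit. On this orbit, let $Y$ be the state just before a $\mathcal C$ step and $Z$ the state just after it. The $\mathcal C$ step maps $Y$ to $Z$, and the following $m-1$ steps map $Z$ back to $Y$.

Choose the center $S=Y+Z$. Both blocks then satisfy the equality condition of Lemma IV.1. Adding the two equalities gives
$$mR=\varphi_1(\mathcal C)+\varphi_{m-1}(\mathcal A). \tag{6}$$
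Put $\Delta=\varphi_m(\mathcal A)-\varphi_{m-1}(\mathcal A)$. By Lemma IV.2, for every integer $g\ge0$,
$$\varphi_g(\mathcal A)\ge\varphi_{m-1}(\mathcal A)+\Delta\,(g-m+1). \tag{7}$$

Now take an arbitrary sequence. Split it into its $n$ steps with $\mathcal C$ and $n+1$ runs of $\mathcal A$, of lengths $g_0,\dots,g_n\ge0$ with sum $T-n$. Apply (2) to each block, always with the same center. The quadratic terms telescope, so
$$\sum_{\ell<T}\langle V,X(\ell)\rangle\ge n\varphi_1(\mathcal C)+\sum_{i=0}^n\varphi_{g_i}(\mathcal A)-\tfrac12\|S\|^2.$$
By (6) and (7), the right side is at least
$$nmR+\Delta(T-mn)+\varphi_{m-1}(\mathcal A)-(m-1)\Delta-\tfrac12\|S\|^2.$$
This proves (5).

Finally, suppose $0\preceq\mathcal C\preceq\mathcal A$. Lemma IV.2 and $\varphi_0=0$ give
$$\varphi_1(\mathcal C)\le\varphi_1(\mathcal A)\le\Delta,\qquad \varphi_{m-1}(\mathcal A)\le(m-1)\Delta.$$
Hence $R\le\Delta$ by (6). A step with $\mathcal C\preceq M\preceq I$ has value $\varphi_1(M)\ge\varphi_1(\mathcal C)$, so the same lower bound applies to it. ∎

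The proof rests on two properties. A single center makes (2) exact on both halves of the periodic orbit. With that center fixed, the lower bound separates over the gaps between rounds, although the true cost does not.

### C. Optimal Schedules

**Theorem IV.4.** *Under Assumption II.1, for every NoN, every $m\in\mathbb N$, and every $\omega\in(0,1]$, each schedule with budget $1/m$ satisfies*
$$H_\omega\ \ge\ H_\omega(\pi_m).$$

*Proof.* Condition on the schedule, and define symmetric operators on $\mathcal X$ by
$$X(\ell+1)=\omega\,W(\ell)X(\ell)W(\ell)+I,\qquad X(0)=0.$$
With $V=I$ and the trace inner product,
$$\langle V,X(\ell)\rangle=\sum_{k<\ell}\omega^k\|\Phi(\ell,\ell-k)\|_F^2 .$$

Let $\mathcal A(X)=\omega AXA$ and $\mathcal C(X)=\omega CXC$. By (F1), $0\preceq\mathcal C\preceq\mathcal A\preceq I$, and the operator of every round lies between $\mathcal C$ and $I$. Also $\|\mathcal C\|<1$. Theorem IV.3 therefore applies, with $R=H_\omega(\pi_m)$ and $\Delta\ge R$.

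Take expectations in (5), divide by $T$, and use $\limsup\mathbf E\,n(T)/T\le1/m$. ∎

For a budget strictly between $1/(m+1)$ and $1/m$, the theorem places the optimal coherence between $H(\pi_m)$ and $H(\pi_{m+1})$. In continuous time there is no rounding, and every budget is solved exactly.

**Theorem IV.5.** *In the diffusion model with $B\preceq I$, for every NoN and every $p>0$, the periodic schedule minimizes $H$ among all schedules with budget $p$.*

*Proof.* Condition on the schedule. Between rounds, the covariance on $\mathcal X$ satisfies $\dot X=-\mathcal LX+V$, where $V=I$ and $\mathcal LX=L_{sub}X+XL_{sub}$. The operator $\mathcal L$ is self-adjoint and positive semidefinite.

An interval of length $g$ without rounds, with cost $\int\langle V,X\rangle dt$, is a block with $M=e^{-g\mathcal L}$ and $q=\int_0^ge^{-t\mathcal L}V\,dt$. Call its value $\varphi_g$. By the calculation leading to (4), an eigenvalue $\lambda>0$ of $\mathcal L$ contributes
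$$gv^2/\lambda-\tfrac12\tanh(\lambda g/2)\,(s-2v/\lambda)^2,$$
and a zero eigenvalue contributes $gvs$. Thus $\varphi_g$ is smooth and convex in $g\ge0$, with $\varphi_0=0$.

A round is a block with $q=0$, $c=0$, and $M(X)=(I-B_i)X(I-B_i)$. Its value is $-\frac12\langle S,\Gamma(M)S\rangle$. By (F1) and (F2), this is at least the value $\varphi_*\le0$ of a round that uses $B$.

Let $\tau=1/p$, and let $R$ be the coherence of the periodic schedule. Take $S$ to be the sum of the states just before and just after a round on the periodic orbit. Then $\tau R=\varphi_*+\varphi_\tau$, as in (6). Let $\Delta$ be the derivative of $\varphi_g$ at $g=\tau$. Convexity gives $\Delta\ge\varphi_\tau/\tau\ge R$.

Sum (2) over the blocks of an arbitrary schedule, and use $\varphi_g\ge\varphi_\tau+\Delta(g-\tau)$. This yields
$$\int_0^T\langle V,X\rangle\,dt\ \ge\ RT+(\Delta-R)\big(T-\tau\,n(T)\big)-c_0,$$
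with $c_0$ independent of the schedule and of $T$. Take expectations, divide by $T$, and let $T\to\infty$. ∎

### D. Analytical Examples

*1) The cost of random switching.* We can now compare the schedule of [1] with the optimum.

**Corollary IV.6.** *Under Assumption II.1, let $H_B$ be the coherence of the Bernoulli schedule with $p=1/m$. Then*
$$\tfrac12\,(H_B+N-1)\ \le\ H(\pi_m)\ \le\ H_B .$$

*Proof.* The upper bound is Theorem IV.4. For the lower bound, use the notation of its proof with $\omega=1$, and let $\bar M=(1-p)\mathcal A+p\,\mathcal C$. Averaging the covariance recursion gives $H_B=\langle V,(I-\bar M)^{-1}V\rangle$.

For an arbitrary center, apply (2) to the $m$ single steps of the periodic orbit. Using (3) and (F2), with $U=S-V$, we get
$$H(\pi_m)\ge\tfrac12\|V\|^2+\langle U,V\rangle-\tfrac12\langle U,(I-\bar M)U\rangle.$$
Maximize over $U$, and note that $\|V\|^2=N-1$. ∎

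For two single nodes that average exactly in each round, $H_B=m$ and $H(\pi_m)=(m+1)/2$. The lower bound is attained, and the ratio tends to two.

*2) Reversible Markov chains.* Let $\mathcal A$ and $\mathcal C$ be Markov kernels on a finite set, reversible for the same distribution, and let $\mathcal A$ have nonnegative spectrum. Assume $\rho(\mathcal A^{m-1}\mathcal C)<1$ on mean-zero functions.

Start a chain $Z_\ell$ in equilibrium, and let it enter $Z_\ell$ using the kernel $M(\ell)$. For a mean-zero observable $V$,
$$\operatorname{Var}\sum_{\ell<T}V(Z_\ell)=2\sum_{\ell=1}^{T}\langle V,X(\ell)\rangle-T\|V\|^2 .$$
Consider all deterministic scans that use $\mathcal C$ with limiting frequency $1/m$. By (5), the periodic scan has the smallest asymptotic variance among them, for every observable simultaneously.

## V. Analysis of Convergence Rate

### A. A Spectral Radius Inequality

**Lemma V.1.** *Let $L$ be a real symmetric matrix, $u$ a unit vector, and $K_\kappa=I-\kappa uu^T$. Let $0\le\kappa_i\le\kappa\le1$, and let $\tau_1,\dots,\tau_n\ge0$ have mean $\tau$. Then*
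$$\rho\big(e^{-\tau_nL}K_{\kappa_n}\cdots e^{-\tau_1L}K_{\kappa_1}\big)\ \ge\ \rho\big(e^{-\tau L}K_\kappa\big)^n .$$

For a fixed positive perturbation $I+\kappa uu^T$, the analogous inequality follows from Kingman's convexity theorem [17], applied in an eigenbasis of $L$. A round of consensus is a negative perturbation, so that argument does not apply.

*Proof.* The one-dimensional case is immediate. By continuity, we may assume that $0<\kappa<1$, that all $\tau_i>0$, and that $L$ and $u$ satisfy (F3). In the Lanczos basis, $K_{\kappa_i}$ is diagonal, and its entries are at least those of $K_\kappa$. By Perron–Frobenius, it suffices to treat the case $\kappa_i=\kappa$.

Shift $L$ so that its eigenvalues are $0=\lambda_0<\lambda_1<\cdots$. Let $\psi_k$ be orthonormal eigenvectors, and put $c_k=\langle\psi_k,u\rangle^2$. Then $c_k>0$ and $\sum_kc_k=1$. Write $\rho$ for the spectral radius of the product.

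*Step 1: signs.* Extend the $\tau_i$ periodically. The Perron vector of the product generates vectors $x_i$, positive in the Lanczos basis, with
$$x_{i+1}=e^{-\tau_iL}K_\kappa x_i,\qquad x_{i+n}=\rho x_i.$$
Define $y_{k,i}=\langle\psi_k,x_i\rangle/\langle\psi_k,u\rangle$ and $j_i=\kappa\langle u,x_i\rangle>0$. Then
$$y_{k,i+1}=e^{-\lambda_k\tau_i}(y_{k,i}-j_i),\qquad j_i=\kappa\sum_kc_ky_{k,i}. \tag{8}$$
Iterating over one period expresses $(e^{-\lambda_kn\tau}-\rho)\,y_{k,i}$ as a positive combination of $j_i,\dots,j_{i+n-1}$. Hence
$$(e^{-\lambda_kn\tau}-\rho)\,y_{k,i}>0 . \tag{9}$$

In particular, $\rho\ne e^{-\lambda_1n\tau}$ for every $\kappa\in(0,1)$. Since $\rho$ is continuous in $\kappa$ and tends to $1$ as $\kappa\to0$, we have $\rho>e^{-\lambda_1n\tau}$. By (9), $y_{k,i}<0$ for all $k\ge1$.

The vector $\psi_0$ is the Perron vector of $e^{-L}$, so $y_{0,i}>0$ for all $i$. By (8), also $y_{0,i}>j_i$.

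*Step 2: logarithmic variables.* By Step 1, the numbers
$$\sigma_i=\log\frac{y_{0,i}}{y_{0,i}-j_i},\qquad \theta_{k,i}=\log\frac{y_{k,i}-j_i}{y_{k,i}}\quad(k\ge1)$$
are positive. Let $F(t)=\coth(t/2)$. Then
$$2y_{0,i}/j_i-1=F(\sigma_i),\qquad 2y_{k,i}/j_i-1=-F(\theta_{k,i}).$$
The second equation in (8) now says that $\sigma=\sigma_i$ and $\theta_k=\theta_{k,i}$ satisfy
$$c_0F(\sigma)=\frac2\kappa-1+\sum_{k\ge1}c_kF(\theta_k). \tag{10}$$
The right side exceeds $c_0$ for every positive vector $\theta$. Thus (10) defines a smooth function $\sigma=G(\theta)$ on the positive orthant, increasing in each coordinate.

Let bars denote averages over one period. The first equation in (8) gives
$$\log\rho=-n\bar\sigma,\qquad \bar\theta_k=\lambda_k\tau-\bar\sigma . \tag{11}$$

*Step 3: $G$ is concave.* We have $F>1$, $F'<0$, $F''>0$, and $(F')^2/F''=\frac12(F-1/F)$. Since $2/\kappa-1\ge1\ge c_0/F(\sigma)$, equation (10) implies
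$$\sum_{k\ge1}c_k\frac{F'(\theta_k)^2}{F''(\theta_k)}\le\frac12\sum_{k\ge1}c_kF(\theta_k)\le c_0\frac{F'(\sigma)^2}{F''(\sigma)}. \tag{12}$$

Differentiate (10) twice along a line with direction $h$, and put $Q=\sum_{k\ge1}c_kF''(\theta_k)h_k^2$. This gives
$$c_0F'(\sigma)\sigma'=\sum_{k\ge1}c_kF'(\theta_k)h_k,\qquad c_0F'(\sigma)\sigma''=Q-c_0F''(\sigma)(\sigma')^2 .$$
Applying Cauchy–Schwarz and (12) to the first equation yields $c_0F''(\sigma)(\sigma')^2\le Q$. The second equation then gives $\sigma''\le0$.

*Step 4: comparison.* Write $\lambda=(\lambda_k)_{k\ge1}$. Jensen's inequality and (11) give
$$\bar\sigma\le G(\tau\lambda-\bar\sigma\mathbf 1).$$
Let $\sigma_*=-\log\rho(e^{-\tau L}K_\kappa)$. Steps 1 and 2 with $n=1$ show that $\sigma_*=G(\tau\lambda-\sigma_*\mathbf 1)$. If $\bar\sigma>\sigma_*$, monotonicity of $G$ gives $\bar\sigma\le\sigma_*$, a contradiction. Hence $\rho\ge e^{-n\sigma_*}$. ∎

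### B. Analysis for Special Cases

**Theorem V.2.** *Suppose that either*

*(a) there is exactly one connecting edge, or*

*(b) the subgraphs are copies of one weighted graph, and the connecting nodes are copies of one node $s$, joined by any connected weighted graph.*

*Under Assumption II.1, every deterministic synchronous schedule with budget $1/m$ satisfies $r\ge r(\pi_m)$. In the diffusion model with $B\preceq I$, the periodic schedule likewise minimizes $r$ among deterministic synchronous schedules, for every budget $p>0$.*

*Proof.* In case (a), $B$ has rank one. In case (b), $A=I\otimes A_1$ and $B=\beta\widehat L_{con}\otimes e_se_s^T$, where $\widehat L_{con}$ is the $D\times D$ Laplacian of the connecting graph. Diagonalizing $\widehat L_{con}$ splits $\mathcal X$ into common invariant subspaces of $A$ and $B$, on each of which $B$ has rank at most one. The periodic convergence factor is the maximum of the factors on these subspaces, so it suffices to treat one of them.

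We claim that every product $U$ of $mn$ factors from $\{A,C\}$, with at most $n$ factors $C$, satisfies
$$\rho(U)\ge\rho(A^{m-1}C)^n. \tag{13}$$
By adding $\epsilon I$ to both matrices and letting $\epsilon\to0$, we may assume $C\succ0$. Then $A=e^{-L}$ for a symmetric $L$, and $C=A^{1/2}K_\kappa A^{1/2}$ with $0\le\kappa<1$.

Mark $n$ positions in the product, including all occurrences of $C$. Up to a cyclic permutation of factors, $U$ has the form in Lemma V.1. The $\tau_i$ are the cyclic distances between marks, so their mean is $m$, and each $\kappa_i$ is $0$ or $\kappa$. This proves (13).

Given a schedule, let $n'=\max\{n(T),\lceil T/m\rceil\}$. The budget gives $n'/T\to1/m$. Since $\|A\|\le1$,
$$\|\Phi(T,0)\|\ge\rho\big(A^{mn'-T}\Phi(T,0)\big)\ge\rho(A^{m-1}C)^{n'}.$$
Taking $T$th roots proves the discrete-time statement.

In continuous time, let $n'=\max\{n(T),\lceil pT\rceil\}$. Extend the interval to length $n'/p$, and add $n'-n(T)$ rounds with $\kappa_i=0$. Lemma V.1 with $L=L_{sub}$ gives $\|\Phi(T,0)\|\ge\rho(e^{-L_{sub}/p}(I-B))^{n'}$, and we conclude in the same way. ∎

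The theorem applies to every sample path that meets the budget. In particular, it bounds the almost sure rate of the Bernoulli schedule.

For two subgraphs, we can now optimize the schedule and the connecting nodes together. Let $(a_{ik},\psi_{ik})$, $k\ge2$, be the orthonormal eigenpairs of the $i$th diagonal block of $A$ with eigenvalue less than one. Let $a_*$ be the largest of these eigenvalues, or $0$ if there are none. Define
$$h_i(s)=\sum_{k\ge2}\frac{a_{ik}^{\,m-1}\,\psi_{ik}(s)^2}{z-a_{ik}^{\,m}} .$$

**Corollary V.3.** *Let two subgraphs be joined by one edge $\{s_1,s_2\}$ of weight $w$, and let Assumption II.1 hold. For $a_*^m<z<1$, some deterministic synchronous schedule with budget $1/m$ achieves $r\le z^{1/m}$ if and only if*
$$h_1(s_1)+h_2(s_2)\le\frac{1/N_1+1/N_2}{1-z}-\frac1{\beta w}.$$

*Proof.* Put $b=A^{(m-1)/2}(e_{s_1}-e_{s_2})$ and $J=A^m-zI$ on $\mathcal X$. By Theorem V.2, the target is achievable exactly when $J-\beta w\,bb^T\preceq0$.

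The matrix $J$ has one positive eigenvalue, and its other eigenvalues are negative. Those remain negative after subtracting $\beta w\,bb^T$. By the matrix determinant lemma, the condition is therefore $\beta w\,b^TJ^{-1}b\ge1$. Expanding in eigenvectors gives the result. ∎

For a given target, each subgraph should thus select the node that minimizes $h_i$. When $m=1$ and $z\to1$, $h_i(s)$ tends to the $s$th diagonal entry of the pseudoinverse of the subgraph Laplacian. This recovers the information centrality rule of [1]. For larger $m$, the factor $a_{ik}^{m-1}$ discounts the modes that die out between rounds.

## VI. A Network in Which Bursts Converge Faster

**Theorem VI.1.** *There is an NoN with eight nodes, two subgraphs, and five connecting edges that satisfies Assumption II.1 and has the following property. For some $c>0$ and all large $m$, a deterministic synchronous schedule with budget $1/m$ has $\gamma\ge c$, whereas $\gamma(\pi_m)\le(\log4)/m$.*

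*Proof.* The first subgraph is a path on nodes $1,\dots,5$ with weights $\eta^3$. The second has an edge $\{6,7\}$ of weight $\eta$ and an edge $\{7,8\}$ of weight $\zeta\eta^2$, where $0\le\zeta\le1$. The connecting edges are
$$\{1,6\},\ \{2,6\},\ \{3,6\},\ \{4,8\},\ \{5,8\},$$
each with $\beta w=1/8$. Then $K=I-B\succeq\frac12I$, so $C\succeq\frac14I$ for small $\eta$.

We use four averaging projections, each of which leaves unlisted nodes unchanged:

- $\Pi_0$ averages over $\{6,7\}$.
- $\Pi_1$ averages over $\{6,7,8\}$.
- $Q_1$ averages over $\{1,2,3,6\}$ and over $\{4,5,8\}$.
- $Q_2$ averages over $\{1,2,3,6,7\}$ and over $\{4,5,8\}$.

Let $y$ be the indicator vector of $\{1,\dots,5\}$, and put $f(U)=y^TUy-25/8$. The vector $Q_2y$ equals $3/5$ and $2/3$ on its two cells, and $\Pi_1$ changes its entries on $\{6,7,8\}$ to $28/45$. Hence
$$f(Q_1\Pi_0Q_2)=\frac{47}{15}-\frac{25}8=\frac1{120},\qquad f(Q_1\Pi_1Q_2)=\frac{337}{108}-\frac{25}8=-\frac1{216}.$$

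Consider the burst
$$U=C^kA^{t_2}(A^{t_1}C)^k,\qquad t_1=\lfloor\eta^{-3/2}\rfloor,\quad t_2=\lfloor\eta^{-5/2}\rfloor ,$$
which contains $2k$ rounds. Fix $\zeta\in\{0,1\}$ and let $\eta\to0$. Then $C\to K$, $A^{t_1}\to\Pi_0$, and $A^{t_2}\to\Pi_\zeta$. Indeed, deleting edges of weight $o(1/t)$ changes $A^t$ by $o(1)$, and the remaining edges have weight much larger than $1/t$. Thus
$$U\to K^k\Pi_\zeta(\Pi_0K)^k.$$

As $k\to\infty$, we have $K^k\to Q_1$. Also $(\Pi_0K)^k\to Q_2$, because $\Pi_0K$ is the identity on the common fixed space of its two factors and has norm less than one on the orthogonal complement.

Fix $k$ large and then $\eta$ small. Then $f(U)$ is positive at $\zeta=0$ and negative at $\zeta=1$. By continuity, $f(U)=0$ for some $\zeta\in(0,1)$. Fix this value. Both subgraphs are now connected.

Let $v$ be the unit vector proportional to $Py$. Since $U$ and $U^T$ fix $\mathbf 1$, the equation $f(U)=0$ says that $v^TUv=0$. On $\mathcal X$ we have $\|A^t-vv^T\|\le a^t$ for some $a\in(0,1)$. Because $(vv^TU)^2=0$ and $\|U\|\le1$,
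$$\|(A^tU)^2\|\le3a^t .$$

Let $\ell_U$ be the number of steps in $U$. For large $m$, repeat the word $A^tU$ with $t=2km-\ell_U$. This schedule has budget $1/m$, and its rate satisfies
$$\gamma\ge\frac{t\log(1/a)-\log3}{4km}\ \longrightarrow\ \tfrac12\log(1/a)>0\qquad(m\to\infty).$$

On the other hand, $Av=v$ gives
$$\rho(A^{m-1}C)=\big\|A^{(m-1)/2}CA^{(m-1)/2}\big\|\ge v^TCv\ge\tfrac14,$$
so $\gamma(\pi_m)\le(\log4)/m$. ∎

When each subgraph starts in internal agreement, the burst equalizes their averages exactly, and local communication does the rest. Noise that arrives afterwards must wait for the next burst. By Theorem IV.4, this schedule cannot improve coherence, despite its higher rate.

## VII. Conclusion

We have determined how to time costly communication rounds in an undirected Network of Networks with positive semidefinite updates. Among open-loop schedules, even spacing minimizes coherence for every budget in continuous time and for the budgets $1/m$ in discrete time. Among synchronous schedules, it also maximizes the convergence rate for a single connecting edge and for identical subgraphs connected through the same node. It does not do so for general interconnections.

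Three questions remain open. We have not identified the exact discrete-time optimum for budgets between $1/(m+1)$ and $1/m$, where the regular sequences of [10] are natural candidates. We do not know whether Theorem V.2 extends to three or more different subgraphs with one connecting node each. Finally, our budget counts rounds, and charging each edge separately leads to a different optimization problem.

## References

[1] Y. Yi, A. Das, S. Patterson, B. Bamieh, and Z. Zhang, "Diffusion and consensus in a weakly coupled network of networks," arXiv:2002.06109, 2020.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] E. Mackin and S. Patterson, "Optimizing the coherence of composite networks," in *Proc. American Control Conf.*, 2017.

[4] S. Patterson, B. Bamieh, and A. El Abbadi, "Convergence rates of distributed average consensus with stochastic link failures," *IEEE Trans. Autom. Control*, vol. 55, 2010.

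[5] N. Masuda, K. Klemm, and V. M. Eguíluz, "Temporal networks: Slowing down diffusion by long lasting interactions," arXiv:1305.2938, 2013.

[6] N. Masuda, "Accelerating coordination in temporal networks by engineering the link order," arXiv:1510.09085, 2015.

[7] A. Talebi, "Opinion dynamics on switching networks," arXiv:2407.17749, 2024.

[8] L. Shi, P. Cheng, and J. Chen, "Sensor data scheduling for optimal state estimation with communication energy constraint," *Automatica*, vol. 47, 2011.

[9] A. Pal and S. Reuveni, "First passage under restart," *Phys. Rev. Lett.*, vol. 118, 030603, 2017.

[10] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[11] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *J. Mach. Learn. Res.*, vol. 20, 2019.

[12] C. Andrieu, "On random- and systematic-scan samplers," *Biometrika*, vol. 103, 2016.

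[13] P. E. Greenwood, I. W. McKeague, and W. Wefelmeyer, "Information bounds for Gibbs samplers," *Ann. Statist.*, vol. 26, 1998.

[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[16] B. N. Parlett, *The Symmetric Eigenvalue Problem*. SIAM, 1998.

[17] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.
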